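# Linear Regression With Random Projections: Optimal Deviation Bounds For Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study truncated least squares on the span of $P$ random linear combinations of a possibly infinite family of features. From $N$ observations, Maillard and Munos (2012) obtained an excess risk of order $\log(N)/P+P\log(N)/N$ at a fixed confidence level. For the same estimator we prove a bound of order $P^{-1}\sum_{j>cP}\mu_j+P/N$, where the $\mu_j$ are the eigenvalues of the second-moment operator of the features. It holds with probability at least $1-10e^{-cP}$, for every input distribution under which the feature vector is square integrable, and for every centered coefficient law with finite nonzero variance. We give matching lower bounds and a data-driven choice of $P$. The main tool is a lower bound on empirical second-moment matrices that needs no assumption on the distribution and whose expectation form has sharp constants.

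**Keywords:** regression, random projections, distribution-free bounds, effective dimension

## 1. Introduction

Let $(x_n,y_n)_{n\le N}$ be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Write $\mathcal P_{\mathcal X}$ for the law of $X$, and
$$Y=f^\star(X)+\eta,\qquad f^\star(x)=\mathbb E[Y\mid X=x].$$
The risk of a function $f$ is $R(f)=\mathbb E(Y-f(X))^2$. Its excess risk is $R(f)-R(f^\star)=\|f-f^\star\|^2_{\mathcal P_{\mathcal X}}$, where the norm is that of $L_2(\mathcal P_{\mathcal X})$. The empirical counterparts are
$$R_N(f)=\frac1N\sum_{n=1}^N(y_n-f(x_n))^2,\qquad \|f\|_N^2=\frac1N\sum_{n=1}^Nf(x_n)^2 .$$
Truncation at level $b$ is denoted by $T_b(u)=\max(-b,\min(b,u))$, and $\kappa$ stands for numerical constants.

**Feature space.** We are given a measurable map $\varphi=(\varphi_i)_{i\ge1}:\mathcal X\to\ell_2$, whose coordinates are the initial features. They generate the space
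$$\mathcal F=\{f_\alpha=\langle\alpha,\varphi(\cdot)\rangle:\ \alpha\in\ell_2\}.$$
The random projection method draws $P$ random combinations of the $\varphi_i$, fits them by least squares, and truncates the fit. Call the result $\widehat g_P$.

**Motivation.** The main random-design result of Maillard and Munos (2012, Theorem 22) assumes Gaussian coefficients, $|Y|\le B$ and $f^\star=f_{\alpha^\star}$. It states that with probability at least $1-\delta$,
$$R(\widehat g_P)-R(f^\star)\le\kappa\Big[\frac{\log(12N/\delta)}P\|\alpha^\star\|^2\sup_x\|\varphi(x)\|^2+B^2\,\frac{P+P\log N+\log(3/\delta)}N\Big].\tag{1}$$
Its authors regarded the first logarithm as hard to remove, and expected smoothness to turn $1/P$ into $P^{-2s}$. Later improvements, reviewed in Sections 4.2 and 5.2, treat a fixed design, hold only in expectation, restrict the design, or change the estimator. We remove both logarithms and obtain the correct dependence on the spectrum, for the original estimator under an arbitrary random design and with exponentially high probability.

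**Outline of the paper.** Section 2 states the main result. Section 3 presents the matrix inequality behind it. Section 4 applies this inequality twice, first to the random features and then to the observations. Section 5 gives lower bounds and discusses related work. The longer proofs are in Appendix A.

## 2. Summary Of The Method And Of The Main Result

We use three assumptions.

- **(N)** $|f^\star|\le B$, and $\mathbb E[e^{u\eta}\mid X]\le e^{\sigma^2u^2/2}$ for all real $u$. If $|Y|\le B$, this holds with $\sigma=B$ by Hoeffding's lemma.
- **(F)** $\tau=\mathbb E\|\varphi(X)\|^2$ is finite.
- **(A)** The coefficients $(A_{p,i})_{p,i\ge1}$ are i.i.d., centered, of variance one, and independent of the data.

The random features and their span are
$$\psi_p=\sum_{i\ge1}A_{p,i}\varphi_i,\qquad \mathcal G_P=\operatorname{span}(\psi_1,\dots,\psi_P).$$
Let $g_P$ be any minimizer of $R_N$ over $\mathcal G_P$, and let $\widehat g_P=T_B(g_P)$. Rescaling the coefficients does not change $\mathcal G_P$.

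The coefficient law enters the bounds only through
$$\theta=\inf_{\|u\|=1}\mathbb E\Big|\sum_iu_iA_{1,i}\Big|\le1 .$$
For Gaussian coefficients, $\theta=\sqrt{2/\pi}$. In general, symmetrization and the inequalities of Jensen and Khintchine give $\theta\ge\mathbb E|A_{1,1}|/4>0$.

For a positive trace-class operator $C$ and $\lambda>0$, put $d_\lambda(C)=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[\varphi(X)\otimes\varphi(X)]$, so that $\sum_j\mu_j=\tau$. The effective dimension (see Caponnetto and De Vito, 2007) is
$$\mathcal N(\lambda)=d_\lambda(\Sigma)=\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$

**Theorem 1 (Random design)** *Assume (N), (F), (A) and $f^\star=f_{\alpha^\star}$. Let $P\ge1$ and $\lambda>0$ satisfy $\mathcal N(\lambda)\le\theta^2P/64$. For all $N\ge1$ and $t>0$, with probability at least $1-5e^{-t}-5e^{-\theta^2P/128}$,*
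$$R(\widehat g_P)-R(f^\star)\le\frac{16}{\theta^2}\,\lambda\|\alpha^\star\|^2+(6\sigma^2+32B^2)\,\frac{P+t}N .\tag{2}$$
*The condition on $\lambda>0$ holds whenever*
$$\lambda\ge\frac{128}{\theta^2P}\sum_{j>\theta^2P/128}\mu_j .\tag{3}$$

**Example:** Consider multi-resolution features on $[0,1]$, with $O(2^j)$ functions $\varphi_{j,l}$ at scale $j$ and
$$\sup_x\sum_l\varphi_{j,l}(x)^2=O(2^{-j(2s-1)}),\qquad s>1/2 .$$
This covers the rescaled compactly supported wavelets of Maillard and Munos (2012). With $s=1$ it covers their hat functions, for which the Gaussian random features are Brownian motions.

Order the features by scale. The $k$ largest eigenvalues of $\Sigma$ sum to at least its first $k$ diagonal entries, so
$$\sum_{j>k}\mu_j\le\sum_{i>k}\mathbb E\varphi_i(X)^2=O(k^{1-2s})$$
for every $\mathcal P_{\mathcal X}$. Thus (3) allows $\lambda=O(P^{-2s})$. With $t=P\asymp N^{1/(2s+1)}$, the excess risk is $O(N^{-2s/(2s+1)})$. In particular, regression on about $N^{1/3}$ Brownian motions has excess risk $O(N^{-2/3})$ with probability $1-10e^{-cN^{1/3}}$. Bound (1) gives $\log(N)/\sqrt N$.

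### 2.1 Comments

**What is gained.**

- No decay of the spectrum is needed to improve (1). Suppose $|Y|\le B$, bound the sum in (3) by $\tau$, and take $t=P\asymp\|\alpha^\star\|\sqrt{\tau N}/B$. The excess risk is then $O(B\|\alpha^\star\|\sqrt{\tau/N})$, with failure probability exponentially small in $\sqrt N$. At that confidence level, (1) gives nothing better than $N^{-1/4}$.
- The features may be unbounded, and the coefficients may have heavy tails.
- The rates are minimax. For Gaussian coefficients, order $\mathcal N(\lambda)$ features are also necessary, whatever the spectrum (Proposition 13).
- Targets outside $\mathcal F$ are allowed (Theorem 11), and $P$ can be chosen from the data (Theorem 12).

Theorem 1 covers confidence levels $\delta\ge10e^{-\theta^2P/128}$. For smaller $\delta$ we have $P=O(\log(10/\delta))$. Theorem 11, with the zero function as approximant, then still gives (1) with both occurrences of $\log N$ deleted.

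**What is not covered.** The constants in (2) are not optimized. The truncation level $B$ must be known, as in the original method. The coefficient law may not depend on the sample.

## 3. Reweighted Second Moments

Without assumptions, an empirical second-moment matrix need not dominate any fixed multiple of its population version, because the sample may miss a rare direction. We show that domination is restored once a small amount of probability mass is removed.

### 3.1 A Lower Bound Valid For Every Distribution

Let $\nu$ be any probability measure on $\mathbb R^D$. No moments are assumed.

**Definition 2 (Deficiency)** *Let $m>0$ and let $Q$ be positive definite. A measurable $w:\mathbb R^D\to[0,1]$ is admissible if*
$$m\int w(z)\langle u,z\rangle^2\,d\nu(z)\le u^TQu\qquad\text{for all }u\in\mathbb R^D .$$
*The deficiency $\Delta_m(Q)$ is the infimum of $\int(1-w)\,d\nu$ over admissible $w$.*

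The function $\Delta_m$ takes values in $[0,1]$ and is non-increasing for the semidefinite order. It is convex, and hence continuous, on the open cone of positive definite matrices.

**Theorem 3** *Let $Z_1,\dots,Z_M$ be i.i.d. with law $\nu$, let $S_M=\sum_{n\le M}Z_nZ_n^T$, and let $\gamma>0$.*

*(i) If $0<m<M+1$, then*
$$\mathbb E\,\Delta_m(S_M+\gamma I)\le\frac D{M+1-m}.$$

*(ii) If $0<m<M$, $a>0$ and $0\le d\le(M-m)a$, then*
$$\mathbb P\big(\Delta_m(S_M+\gamma I)>a,\ d_\gamma(S_M)\le d\big)\le\frac{2M}{M-m}\exp\Big(-\frac{((M-m)a-d)^2}{2aM}\Big).$$

The weight used in the proof is $w(z)=1/(1+z^T\Gamma z)$, with $\Gamma$ given by the next lemma.

**Lemma 4** *Fix $m>0$. For every positive definite $Q$ there is a unique positive definite $\Gamma=\Gamma(Q)$ such that*
$$Q=\Gamma^{-1}+m\int\frac{zz^T}{1+z^T\Gamma z}\,d\nu(z).\tag{4}$$
*It depends continuously on $Q$, and for every $z\in\mathbb R^D$,*
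$$z^T\Gamma(Q+zz^T)z\ \ge\ \frac{z^T\Gamma(Q)z}{1+z^T\Gamma(Q)z}.\tag{5}$$

At $m=0$ we would have $\Gamma(Q)=Q^{-1}$, and (5) would be the Sherman–Morrison identity behind leave-one-out analyses of least squares. The lemma says that the useful half of this identity survives for $m>0$.

**Remark 5** *For $D<M$, take $m=M-\sqrt{DM}$. The proof of (i) gives a measure $(m/M)w\,d\nu$, of expected mass at least $(1-\sqrt{D/M})^2$, whose second-moment matrix is dominated by $(S_M+\gamma I)/M$. This number is the lower spectral edge of Bai and Yin (1993), obtained here at finite $M$ and for every law.*

*The mass cannot be increased asymptotically. Let $\nu$ be standard Gaussian, fix $\gamma$ and $k$, and let $D/M\to y\in(0,1)$. Average the admissibility constraint over the eigenvectors of the $k$ smallest eigenvalues of $S_M$. Since $\mathbb E|\chi_k^2/k-1|\le\sqrt{2/k}$, the Marchenko–Pastur law gives, for every admissible $w$,*
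$$\frac mM\Big(\int w\,d\nu-\sqrt{2/k}\Big)\le(1-\sqrt y)^2+o_{\mathbb P}(1),$$
*and $k$ is arbitrary.*

### 3.2 From The Empirical Norm To The Population Norm

**Corollary 6** *Let $V$ be the span of $d$ measurable functions on $\mathcal X$, let $b>0$, and let $\mathcal P_{\mathcal X}$ be arbitrary.*

*(a) For $\varepsilon\in(0,1)$ and $t>0$, with probability at least $1-(2/\varepsilon)e^{-t}$, every $g\in V$ satisfies*
$$\|T_b(g)\|_{\mathcal P_{\mathcal X}}^2\le\frac{\|g\|_N^2}{1-\varepsilon}+\frac{2b^2}N\Big(\frac d\varepsilon+\frac t{\varepsilon^2}\Big).$$

*(b) Every data-dependent $\widehat g\in V$ satisfies*
$$\big(\mathbb E\|T_b(\widehat g)\|_{\mathcal P_{\mathcal X}}^2\big)^{1/2}\le\big(\mathbb E\|\widehat g\|_N^2\big)^{1/2}+b\sqrt{\frac d{N+1}} .$$

Part (a) takes the place of the covering argument of Györfi et al. (2002, Theorem 11.2), which is the source of the term $P\log N$ in (1). Our empirical norm is not truncated. This costs nothing for least squares, which controls the untruncated empirical error. We do not claim that the factor $\varepsilon^{-2}$ is optimal.

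**Remark 7** *The last term in (b) is exact for all $d\le N$. Let $X$ be uniform on $[0,1]$, and let $V$ consist of the functions $e^{Lx}p(x)$ with $p$ a polynomial of degree less than $d$. Order the sample as $x_{(1)}>\dots>x_{(N)}$ and set*
$$\widehat g(x)=L^{-1}e^{L(x-x_{(d)})}\prod_{i<d}(x-x_{(i)}).$$
*Then $\|\widehat g\|_N\le1/L$. As $L\to\infty$, $\mathbb E\|T_b(\widehat g)\|^2_{\mathcal P_{\mathcal X}}$ tends to $b^2\,\mathbb E(1-x_{(d)})=b^2d/(N+1)$.*

## 4. Regression With Random Subspaces

### 4.1 Construction Of The Random Subspaces

For each $x$, the series $\sum_iA_{p,i}\varphi_i(x)$ has independent centered terms with summable variances. It therefore converges almost surely and in $L_2$. We define $\psi_p(x)$ as its sum when it converges, and as zero otherwise. Then $\psi_p$ is jointly measurable, and almost surely the series converges at all sample points. The spaces $\mathcal G_1\subset\mathcal G_2\subset\cdots$ are nested.

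We will need the fact that sampling does not inflate the effective dimension, even when the sampled vectors have heavy tails.

**Lemma 8** *Let $v_1,\dots,v_M$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|v_1\|^2<\infty$. Put $C=\mathbb E[v_1\otimes v_1]$ and $\widehat C=M^{-1}\sum_nv_n\otimes v_n$. For all $\lambda>0$ and $\zeta\ge0$,*
$$\mathbb E\exp\big(\zeta\,d_\lambda(\widehat C)\big)\le\exp\big((e^\zeta-1)\,d_\lambda(C)\big).$$

### 4.2 Reminder Of Known Results

**Deterministic design.** Kabán (2014) removed the logarithm from the approximation term in expectation, and Thanei et al. (2017) refined her bound. Slawski (2018) bounded this term by $\|\alpha^\star\|^2$ times the sum of the empirical eigenvalues beyond the $k$th, using order $k\log N$ sub-Gaussian projections.

For Gaussian coefficients, the additional factor $1/P$ in (3) is known from randomized low-rank approximation (Halko et al., 2011) and from random sections of ellipsoids (Hinrichs et al., 2021). Mendelson (2013) treats heavy-tailed random sections by the small-ball method. We therefore claim no novelty for the order of the approximation error. We derive it from Theorem 3 to obtain a self-contained statement under (F) and (A).

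**Random design.** Consider a fixed space $\mathcal G$ of dimension $P$, and suppose $\mathbb E[Y^2\mid X]\le v$. Györfi et al. (2002, Theorem 11.3) bound the expected risk of truncated least squares with a remainder of order $vP\log(N)/N$. The work closest to ours is Mourtada et al. (2021), which proves three results.

1. The expected risk of least squares truncated at $\sqrt v$ is at most $\inf_{\mathcal G}R+8vP/(N+1)$.
2. With constant probability, its risk can nevertheless exceed $\inf_{\mathcal G}R$ by order $v$.
3. A different, computationally inefficient estimator has remainder of order $v(P\log(N/P)+\log(1/\delta))/N$ with probability $1-\delta$.

The third result is still the distribution-free benchmark in Tajdini et al. (2026).

For Gaussian coefficients, the first result can be combined with the approximation estimates above to give the order of (2) in expectation. Markov's inequality then costs a factor $1/\delta$. Theorem 1 keeps the same order down to $\delta$ exponentially small in $P$. This does not conflict with the second result: we compare with $f^\star$, and Theorem 11 pays twice the empirical approximation error.

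### 4.3 Approximation Power Of Random Spaces

Let $\widehat\Sigma=N^{-1}\sum_n\varphi(x_n)\otimes\varphi(x_n)$ and $\widehat{\mathcal N}(\lambda)=d_\lambda(\widehat\Sigma)$. Define the empirical approximation error
$$\mathcal E_P=\min_{g\in\mathcal G_P}\|f^\star-g\|_N .$$

**Theorem 9 (Approximation error)** *Assume (A) and let $\lambda>0$. Suppose that one of the following holds:*

- *the design is deterministic and $\widehat{\mathcal N}(\lambda)\le\theta^2P/64$;*
- *the design is random, (F) holds, and $\mathcal N(\lambda)\le\theta^2P/64$.*

*Then with probability at least $1-5e^{-\theta^2P/128}$, simultaneously for all $\alpha\in\ell_2$,*
$$\min_{g\in\mathcal G_P}\|f_\alpha-g\|_N^2\le\frac8{\theta^2}\,\lambda\|\alpha\|^2 .$$
*On this event,*
$$\mathcal E_P\le\inf_{\alpha\in\ell_2}\Big(\|f^\star-f_\alpha\|_N+\frac{\sqrt{8\lambda}}\theta\|\alpha\|\Big).\tag{6}$$

### 4.4 Excess Risk Of Random Spaces

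#### 4.4.1 Regression With Deterministic Design

**Theorem 10** *Let the design be deterministic and assume (A). Let the noise variables be independent, with $\mathbb Ee^{u\eta_n}\le e^{\sigma^2u^2/2}$ for all $u$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\|g_P-f^\star\|_N^2\le\mathcal E_P^2+\sigma^2\,\frac{2P+3t}N .$$

**Proof** Condition on the coefficients. Let $\Pi_P$ be the orthogonal projection of $\mathbb R^N$ onto the evaluations of $\mathcal G_P$ at the design points, and let $\boldsymbol\eta=(\eta_n)_{n\le N}$. By orthogonality,
$$\|g_P-f^\star\|_N^2=\mathcal E_P^2+\|\Pi_P\boldsymbol\eta\|^2/N .$$
Hsu et al. (2012) prove the following. If $\mathbb Ee^{\langle u,\boldsymbol\eta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^N$, and $\Pi$ is an orthogonal projection of rank at most $P$, then with probability at least $1-e^{-t}$,
$$\|\Pi\boldsymbol\eta\|^2\le\sigma^2(P+2\sqrt{Pt}+2t)\le\sigma^2(2P+3t).\tag{7}$$
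Apply this to $\Pi_P$. ∎

#### 4.4.2 Regression With Random Design

**Theorem 11** *Assume (N) and (A). For all $P\ge1$ and $t>0$, with probability at least $1-5e^{-t}$,*
$$R(\widehat g_P)-R(f^\star)\le2\,\mathcal E_P^2+(6\sigma^2+32B^2)\,\frac{P+t}N .$$

**Proof** Condition on the coefficients. Apply Corollary 6(a) to the span of $\psi_1,\dots,\psi_P,f^\star$, with $d=P+1\le2P$, $b=2B$ and $\varepsilon=1/2$. Since $|f^\star|\le B$, we have $|T_B(g)-f^\star|\le|T_{2B}(g-f^\star)|$. Hence, with probability at least $1-4e^{-t}$,
$$\|T_B(g)-f^\star\|^2_{\mathcal P_{\mathcal X}}\le2\|g-f^\star\|_N^2+32B^2\,\frac{P+t}N\qquad\text{for all }g\in\mathcal G_P .\tag{8}$$
Take $g=g_P$ and apply Theorem 10 conditionally on the design. ∎

**Proof of Theorem 1** Combine Theorem 11 with (6) at $\alpha=\alpha^\star$. The last assertion follows from $\mathcal N(\lambda)\le k+\lambda^{-1}\sum_{j>k}\mu_j$ with $k=\lfloor\theta^2P/128\rfloor$. ∎

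#### 4.4.3 Choosing The Number Of Projections

Because (8) holds uniformly on $\mathcal G_P$, fixed-design model selection in the manner of Birgé and Massart (2001) carries over to any random design, with no sample splitting. Define
$$\widehat P\in\operatorname*{argmin}_{1\le P\le N}\big\{R_N(g_P)+\operatorname{pen}(P)\big\},\qquad\operatorname{pen}(P)=16(\sigma^2+B^2)\frac PN .$$
This rule uses only $\sigma$ and $B$. It does not depend on the spectrum, on $\theta$, or on the confidence level.

**Theorem 12 (Adaptation)** *Assume (N), (F) and (A). For all $\lambda>0$ and $t>0$, with probability at least $1-10e^{-t}$,*
$$R(\widehat g_{\widehat P})-R(f^\star)\le\frac\kappa{\theta^2}\Big[\inf_{\alpha\in\ell_2}\big\{\|f^\star-f_\alpha\|_N^2+\lambda\|\alpha\|^2\big\}+(\sigma^2+B^2)\frac{\mathcal N(\lambda)+t}N\Big].$$
*Moreover, with $\mathcal A(\lambda)=\inf_\alpha\{\|f^\star-f_\alpha\|^2_{\mathcal P_{\mathcal X}}+\lambda\|\alpha\|^2\}$,*
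$$\mathbb ER(\widehat g_{\widehat P})-R(f^\star)\le\frac\kappa{\theta^2}\inf_{\lambda>0}\Big[\mathcal A(\lambda)+(\sigma^2+B^2)\frac{\mathcal N(\lambda)+1}N\Big].$$

When $f^\star=f_{\alpha^\star}$, the infimum in the first bound is at most $\lambda\|\alpha^\star\|^2$. The confidence level then costs only an additive term of order $t/N$, for every $t$.

For targets outside $\mathcal F$ the first bound contains an empirical quantity, so we state rates in expectation. Suppose that $\mu_j=O(j^{-2s})$ with $s>1/2$, and that $\mathcal A(\lambda)=O(\lambda^r)$ with $0<r\le1$. Then $\mathcal N(\lambda)=O(\lambda^{-1/(2s)})$, and
$$\mathbb ER(\widehat g_{\widehat P})-R(f^\star)=O\big(N^{-2sr/(2sr+1)}\big).\tag{9}$$

## 5. Discussion

### 5.1 Optimality

**Proposition 13**

*(a) Let the coefficients be Gaussian, and let $(\mu_j)$ be any non-negative, non-increasing, summable sequence. Suppose that $0<\lambda\le\mu_1$, $\mathcal N(\lambda)\ge7P$ and $\rho^2\mu_1\le B^2/4$. Then there are a design and features with this spectrum, and a target with $\|\alpha^\star\|=\rho$ and $|f^\star|\le B$, such that*
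$$\mathbb E\inf_{g\in\mathcal G_P}\|T_B(g)-f^\star\|^2_{\mathcal P_{\mathcal X}}\ge\lambda\rho^2/48 .$$

*(b) Let $1\le k\le N$ and $\mu,\rho>0$. There are a design and features with $\|\varphi(x)\|^2=k\mu$ for all $x$, and with exactly $k$ nonzero eigenvalues, all equal to $\mu$, for which the following holds. Every estimator has expected excess risk at least*
$$\tfrac1{32}\min(\rho^2\mu,\ B^2k/N)$$
*under some conditional law of $Y$ with $|Y|\le B$ and $\|\alpha^\star\|\le\rho$.*

Part (a) is a truncated analogue of the lower bounds of Hinrichs et al. (2021). It shows that the condition on $P$ in Theorem 1 can be weakened only by a constant factor.

Part (b) is the classical hypercube argument of Assouad. Taking $\mu=\tau/k$ and $k\asymp\rho\sqrt{\tau N}/B$ shows that $B\rho\sqrt{\tau/N}$ is the minimax rate, whenever this $k$ lies between $1$ and $N$. Now take $\mu=k^{-2s}$ and $\rho^2=\mu^{r-1}$. Then $\mu_j\le j^{-2s}$ and $\mathcal A(\lambda)\le\min(\mu^r,\lambda\mu^{r-1})\le\lambda^r$. The choice $k\asymp N^{1/(2sr+1)}$ shows that (9) is minimax as well.

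### 5.2 Other Related Work

**Regularized methods.** Rudi and Rosasco (2017) obtain the rate $N^{-1/2}$ for ridge regression on order $\sqrt N\log N$ bounded random features, and faster rates under further conditions. Lanthaler and Nelsen (2023) remove the logarithm from the first statement, again with a ridge penalty and bounded features. Lin et al. (2024) derive sharp rates for stochastic gradient descent on Gaussian sketches, under distributional assumptions on the inputs.

For spectral algorithms with sketching or Nyström subsampling, Lin and Cevher (2020) reach the exponent in (9) when $r\ge1-1/(2s)$. Wang and Wang (2026) extend this to $r>\alpha_0-1/(2s)$, where $\alpha_0$ is an embedding index of the kernel. Bound (9) holds for every $r\in(0,1]$, with no embedding condition and no bound on the kernel. Those papers also cover smoother targets and other norms, and the second allows unbounded targets. We do not treat these cases.

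**Origins of the technique.** Srivastava and Vershynin (2013), Koltchinskii and Mendelson (2015) and Oliveira (2016) prove lower bounds on empirical covariance matrices without logarithmic loss, under moment or small-ball conditions. Theorem 3 replaces such conditions by the removal of mass.

Equation (4) is a relative of the scatter equation of Maronna (1976) and of the Marchenko–Pastur equation. Averaging leverages by exchangeability follows Forster and Warmuth (2002) and Mourtada et al. (2021). Conditioning a leave-one-out quantity both forwards and backwards to obtain a tail bound is an idea of Aden-Ali et al. (2023). To our knowledge, inequality (5), Theorem 3 and Corollary 6 are new.

### 5.3 Tractability

The matrix $\Gamma$ appears only in the analysis. Once the random features are evaluated, computing $\widehat g_P$ takes $O(NP^2)$ operations. For Brownian features this is $O(N^{5/3})$, against $O(N^2)$ when $P\asymp\sqrt N$. The proof of Theorem 12 also applies if the search is restricted to $P\le P_{\max}\le N$, provided that $P_{\max}\ge129\,\theta^{-2}(\mathcal N(\lambda)+t)$.

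## Appendix A. Technical Details

### A.1 Proof of Lemma 4

*Step 1. Existence and uniqueness.* For positive definite $\Gamma$, put
$$L(\Gamma)=\int\log\frac{1+z^T\Gamma z}{1+\|z\|^2}\,d\nu(z),\qquad K(\Gamma)=\int\frac{zz^T}{1+z^T\Gamma z}\,d\nu(z).$$
The ratio inside the logarithm lies between $\min(1,\lambda_{\min}(\Gamma))$ and $\max(1,\lambda_{\max}(\Gamma))$. The integrand of $K$ has norm at most $1/\lambda_{\min}(\Gamma)$. Hence $L$ is finite, concave and continuously differentiable, with gradient $K$.

The function
$$J(\Gamma)=\operatorname{tr}(Q\Gamma)-\log\det\Gamma-mL(\Gamma)$$
is strictly convex. If $\Gamma$ has eigenvalues $r_1,\dots,r_D$, then
$$J(\Gamma)\ge\sum_j\big(\lambda_{\min}(Q)\,r_j-\log r_j-m\log^+r_j\big).$$
Each summand is bounded below and tends to infinity as $r_j\to0$ or $r_j\to\infty$. So $J$ has exactly one critical point in the open cone, and the critical point equation is (4).

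The map $\Gamma\mapsto\Gamma^{-1}+mK(\Gamma)$ is therefore a continuous bijection of the open cone onto itself. Its inverse is continuous by invariance of domain.

*Step 2. Rank-one update.* Assume $z\ne0$. Write $\Gamma=\Gamma(Q)$, $\Gamma'=\Gamma(Q+zz^T)$, $q=z^T\Gamma z$ and $q'=z^T\Gamma'z$. Subtracting the two instances of (4) gives
$$zz^T=\Gamma'^{-1}-\Gamma^{-1}+m\big(K(\Gamma')-K(\Gamma)\big).$$
Since $L$ is concave, $\operatorname{tr}[(\Gamma-\Gamma')(K(\Gamma')-K(\Gamma))]\ge0$. Multiply the display by $\Gamma-\Gamma'$ and take the trace:
$$q-q'\ge\operatorname{tr}(\Gamma\Gamma'^{-1})+\operatorname{tr}(\Gamma'\Gamma^{-1})-2D=\sum_j\Big(\varrho_j+\frac1{\varrho_j}-2\Big),$$
where the $\varrho_j$ are the eigenvalues of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$.

All summands are non-negative, so $q\ge q'>0$. The largest $\varrho_j$ is at least the Rayleigh quotient $q/q'\ge1$, and $\varrho+1/\varrho$ increases on $[1,\infty)$. Therefore
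$$q-q'\ge\frac q{q'}+\frac{q'}q-2=\frac{(q-q')^2}{qq'} .$$
It follows that $q-q'\le qq'$, which is (5). ∎

### A.2 Proof of Theorem 3

*Step 1. Two conditional expectations.* Extend $Z_1,\dots,Z_M$ to an infinite i.i.d. sequence. For $n\ge0$, put $Q_n=S_n+\gamma I$, $\Gamma_n=\Gamma(Q_n)$, $d_n=d_\gamma(S_n)$ and
$$h_n=\int\frac{z^T\Gamma_nz}{1+z^T\Gamma_nz}\,d\nu(z)\in[0,1].$$
All of these are functions of $S_n$. By (4), the weight $1/(1+z^T\Gamma_nz)$ is admissible for $Q_n$, so
$$\Delta_m(Q_n)\le h_n .\tag{10}$$
Equation (4) also gives $\operatorname{tr}(\Gamma_nQ_n)=D+mh_n$ and $\Gamma_n\succeq Q_n^{-1}$. Since $d_n=D-\gamma\operatorname{tr}Q_n^{-1}$, we get
$$\sum_{i\le n}Z_i^T\Gamma_nZ_i=D+mh_n-\gamma\operatorname{tr}\Gamma_n\le d_n+mh_n .$$
By exchangeability, the $n$ terms on the left have the same conditional expectation given $S_n$.

For $n\ge1$, define
$$\xi_n=\frac{Z_n^T\Gamma_{n-1}Z_n}{1+Z_n^T\Gamma_{n-1}Z_n}\in[0,1].$$
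By (5), $\xi_n\le Z_n^T\Gamma_nZ_n$. Consequently
$$\mathbb E[\xi_n\mid S_{n-1}]=h_{n-1},\qquad\mathbb E[\xi_n\mid S_n]\le\frac{d_n+mh_n}n .\tag{11}$$

*Step 2. Proof of (i).* Let $H=\sup_{n\ge M}\mathbb Eh_n\le1$. For $n\ge M$, (11) gives
$$\mathbb Eh_n=\mathbb E\xi_{n+1}\le\frac{D+mH}{M+1}.$$
Taking the supremum yields $H\le D/(M+1-m)$. Now use (10).

*Step 3. A recursion for the tail.* Since $\Delta_m\le1$, we may assume $a<1$. Let $I_n$ be the indicator of the event $\{\Delta_m(Q_n)>a,\ d_n\le d\}$. As $n$ grows, $\Delta_m(Q_n)$ does not increase and $d_n$ does not decrease. Thus $I_n\le I_{n-1}$. Put
$$p_n=\mathbb EI_n,\qquad c_n=\mathbb E[I_n(1-h_n)].$$
By (10), $0\le c_n\le(1-a)p_n$. Using both parts of (11) and $1-\xi_n\ge0$,
$$
\begin{aligned}
c_{n-1}=\mathbb E[I_{n-1}(1-\xi_n)]&\ge\mathbb E[I_n(1-\xi_n)]\\
&\ge\mathbb E\Big[I_n\Big(1-\frac{d+mh_n}n\Big)\Big]=\frac{n-m-d}n\,p_n+\frac mn\,c_n .
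\end{aligned}\tag{12}
$$

*Step 4. Proof of (ii).* Let $n_0=m+d/a$, which lies in $[m+d,M]$. For an integer $n\in[n_0,M]$, the coefficient of $p_n$ in (12) is non-negative. Substituting $p_n\ge c_n/(1-a)$ gives
$$c_{n-1}\ge\frac{n-an_0}{n(1-a)}\,c_n .$$
Hence
$$c_n\le\Big(1-\frac{a(n-n_0)}{n-an_0}\Big)c_{n-1}\le e^{-a(n-n_0)/M}c_{n-1}.$$
Let $\ell=M-n_0\in[0,M]$. Then
$$\sum_{n_0\le n\le M-1}(n-n_0)=\sum_{j\ge1}(\ell-j)_+\ge\frac{\ell(\ell-1)}2,$$
because the middle expression interpolates the convex function on the right linearly between integers. Iterating from $c_{\lceil n_0\rceil-1}\le1-a$, and using $e^{a\ell/(2M)}\le2$, we obtain
$$c_{M-1}\le2(1-a)\,e^{-a\ell^2/(2M)} .$$
On the other hand, (12) at $n=M$ and $d\le(M-m)a$ give
$$c_{M-1}\ge\frac{(M-m)(1-a)}M\,p_M .$$
Since $a\ell^2=((M-m)a-d)^2/a$, the last two displays prove (ii). ∎

### A.3 Proof of Corollary 6

Let $Z(x)\in\mathbb R^d$ collect the $d$ functions spanning $V$, and let $\nu$ be the law of $Z(X)$. Take $M=N$, $D=d$ and $Z_n=Z(x_n)$. For $g=\langle u,Z\rangle$ and $w\in[0,1]$,
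$$\min(g^2,b^2)\le wg^2+(1-w)b^2 .$$
Integrate, and take the infimum over admissible weights:
$$\|T_b(g)\|^2_{\mathcal P_{\mathcal X}}\le\frac{N\|g\|_N^2+\gamma\|u\|^2}m+b^2\Delta_m(S_N+\gamma I).$$
As $\gamma\downarrow0$, the deficiency increases to a limit $\Delta$ that does not depend on $g$. So for all $g\in V$,
$$\|T_b(g)\|^2_{\mathcal P_{\mathcal X}}\le\frac Nm\|g\|_N^2+b^2\Delta .\tag{13}$$
We always have $d_\gamma(S_N)\le d$. By monotone convergence, the bounds of Theorem 3 therefore apply to $\mathbb E\Delta$ and to $\mathbb P(\Delta>a)$.

For (a), take $m=(1-\varepsilon)N$ and $a=2d/(\varepsilon N)+2t/(\varepsilon^2N)$. Then $(N-m)a\ge d$, and
$$\frac{(\varepsilon Na-d)^2}{2aN}\ge\frac{\varepsilon^2Na}2-\varepsilon d=t .$$

For (b), take $m=(1-\varepsilon)(N+1)$ in (13). This gives
$$\mathbb E\|T_b(\widehat g)\|^2_{\mathcal P_{\mathcal X}}\le\frac{\mathbb E\|\widehat g\|_N^2}{1-\varepsilon}+\frac{b^2d}{\varepsilon(N+1)} .$$
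Conclude with $\inf_{0<\varepsilon<1}\{x^2/(1-\varepsilon)+y^2/\varepsilon\}=(x+y)^2$ for $x,y\ge0$. ∎

### A.4 Proof of Lemma 8

We use Theorem 6.12 of Boucheron et al. (2013). Let $U\ge0$ be a function of independent variables, and let $U_n$ be a function of all of them but the $n$th. If $0\le U-U_n\le1$ for all $n$ and $\sum_n(U-U_n)\le U$, then
$$\log\mathbb Ee^{\zeta U}\le(e^\zeta-1)\,\mathbb EU .$$

Take $U=d_\lambda(\widehat C)$, $u_n=v_n/\sqrt M$ and $U_n=d_\lambda(\widehat C-u_n\otimes u_n)$. Let $G=(\widehat C+\lambda I)^{-1}$ and $G_n=(\widehat C-u_n\otimes u_n+\lambda I)^{-1}$. The Sherman–Morrison formula and $\lambda G_n\preceq I$ give
$$0\le U-U_n=\frac{\lambda\langle u_n,G_n^2u_n\rangle}{1+\langle u_n,G_nu_n\rangle}\le\frac{\langle u_n,G_nu_n\rangle}{1+\langle u_n,G_nu_n\rangle}=\langle u_n,Gu_n\rangle\le1 .$$
Moreover $\sum_n\langle u_n,Gu_n\rangle=U$, so the cited theorem applies.

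It remains to bound $\mathbb EU$. We have
$$d_\lambda(C)=\min_T\Big\{\lambda^{-1}\operatorname{tr}\big((I-T)C(I-T)^*\big)+\|T\|_{HS}^2\Big\},$$
where the minimum is over Hilbert–Schmidt operators and is attained at $T=C(C+\lambda I)^{-1}$. Inserting this $T$ into the same formula for $\widehat C$ and taking expectations gives $\mathbb EU\le d_\lambda(C)$. ∎

### A.5 Proof of Theorem 9

Define $\Phi:\ell_2\to\mathbb R^N$ by $\Phi\alpha=N^{-1/2}(f_\alpha(x_n))_{n\le N}$. Let $Z_p=N^{-1/2}(\psi_p(x_n))_{n\le N}$ and $S=\sum_{p\le P}Z_pZ_p^T$. Given the design, the $Z_p$ are i.i.d. with some law $\nu$, and $\langle u,Z_p\rangle=\sum_i(\Phi^*u)_iA_{p,i}$. Thus for all $u\in\mathbb R^N$,
$$\int\langle u,z\rangle^2d\nu=\|\Phi^*u\|^2,\qquad\int|\langle u,z\rangle|\,d\nu\ge\theta\|\Phi^*u\| .\tag{14}$$

*Step 1. Effective dimension.* Set $\gamma=P\lambda$ and $d=\theta^2P/16$, so that $d_\gamma(S)=d_\lambda(S/P)$. The matrix $\Phi\Phi^*$ has the same nonzero eigenvalues as $\widehat\Sigma=\Phi^*\Phi$.

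Apply Lemma 8 to the $Z_p$, given the design, with $\zeta=\log2$. If the design is random, apply it again to the $\varphi(x_n)$ with $\zeta=1$. In both cases
$$\mathbb E\,2^{d_\gamma(S)}\le\mathbb E\,e^{\widehat{\mathcal N}(\lambda)}\le e^{(e-1)\theta^2P/64}.$$
Since $4\log2-(e-1)>1$, Markov's inequality gives $\mathbb P(d_\gamma(S)>d)\le e^{-\theta^2P/64}$.

*Step 2. Deficiency.* Apply Theorem 3(ii), given the design, with $M=P$, $m=P/2$ and $a=\theta^2/4$. Here $(M-m)a=2d$, and the bound equals $4e^{-\theta^2P/128}$. Together with Step 1, this shows that with probability at least $1-5e^{-\theta^2P/128}$,
$$\Delta_{P/2}(S+P\lambda I)\le\theta^2/4 .$$

*Step 3. Duality.* Work on this event. Let $u$ be a unit vector orthogonal to $Z_1,\dots,Z_P$; if there is none, all the distances in question vanish. Every admissible $w$ satisfies $\int w\langle u,z\rangle^2d\nu\le2\lambda$. By (14) and the Cauchy–Schwarz inequality,
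$$
\begin{aligned}
\theta\|\Phi^*u\|&\le\int w|\langle u,z\rangle|\,d\nu+\int(1-w)|\langle u,z\rangle|\,d\nu\\
&\le\sqrt{2\lambda}+\Big(\int(1-w)\,d\nu\Big)^{1/2}\|\Phi^*u\| .
\end{aligned}
$$
Taking the infimum over $w$ gives $\|\Phi^*u\|\le\sqrt{8\lambda}/\theta$. Finally, with the supremum over such $u$,
$$\min_{g\in\mathcal G_P}\|f_\alpha-g\|_N=\sup_u\langle u,\Phi\alpha\rangle\le\frac{\sqrt{8\lambda}}\theta\|\alpha\| .$$
Inequality (6) follows by the triangle inequality. ∎

### A.6 Proof of Theorem 12

The first claim is void for $t<1$, so let $t\ge1$. Set
$$P_0=\big\lceil128\,\theta^{-2}(\mathcal N(\lambda)+t)\big\rceil\le129\,\theta^{-2}(\mathcal N(\lambda)+t).$$
If $P_0>N$, the excess risk is at most $4B^2\le4B^2P_0/N$, and we are done. Assume $P_0\le N$.

*Step 1. The events.* By Theorem 9, (6) holds for $P_0$ except with probability $5e^{-t}$. Apply (7) and (8) to each $\mathcal G_k$, $1\le k\le N$, with $t+k$ in place of $t$. Except with probability $5e^{-t}\sum_{k\ge1}e^{-k}\le5e^{-t}$, the following hold for all such $k$ and all $g\in\mathcal G_k$:
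$$\|\Pi_k\boldsymbol\eta\|^2\le\sigma^2(5k+3t),\qquad\|T_B(g)-f^\star\|^2_{\mathcal P_{\mathcal X}}\le2\|g-f^\star\|_N^2+B^2\,\frac{64k+32t}N .\tag{15}$$

*Step 2. The empirical error.* Let $\bar g\in\mathcal G_{P_0}$ attain $\mathcal E=\mathcal E_{P_0}$. Put $F=\|g_{\widehat P}-f^\star\|_N$ and $\chi^2=\|\Pi_{\max(P_0,\widehat P)}\boldsymbol\eta\|^2/N$. By the definition of $\widehat P$,
$$R_N(g_{\widehat P})+\operatorname{pen}(\widehat P)\le R_N(\bar g)+\operatorname{pen}(P_0).$$
The spaces are nested, so $g_{\widehat P}-\bar g\in\mathcal G_{\max(P_0,\widehat P)}$. Expanding the squares gives
$$F^2\le\mathcal E^2+2\chi(F+\mathcal E)+\operatorname{pen}(P_0)-\operatorname{pen}(\widehat P).$$
Using $2\chi F\le F^2/2+2\chi^2$ and $2\chi\mathcal E\le\mathcal E^2+\chi^2$, we get
$$2F^2\le8\mathcal E^2+12\chi^2+4\operatorname{pen}(P_0)-4\operatorname{pen}(\widehat P).$$

*Step 3. Conclusion.* By (15), $12\chi^2\le\sigma^2(60P_0+60\widehat P+36t)/N$. Apply the second part of (15) with $k=\widehat P$ and $g=g_{\widehat P}$. The positive terms in $\widehat P$ add up to $(60\sigma^2+64B^2)\widehat P/N$, which is at most $4\operatorname{pen}(\widehat P)$. Therefore
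$$R(\widehat g_{\widehat P})-R(f^\star)\le8\mathcal E^2+(\sigma^2+B^2)\,\frac{124P_0+36t}N .$$
By (6), $\mathcal E^2\le2\|f^\star-f_\alpha\|_N^2+16\theta^{-2}\lambda\|\alpha\|^2$ for every $\alpha$. This proves the first claim.

For fixed $\lambda$, the infimum over $\alpha$ in that claim does not depend on $t$, and its expectation is at most $\mathcal A(\lambda)$. Subtract the corresponding term from the excess risk and integrate the tail bound over $t$. This gives the second claim. ∎

### A.7 Proof of Proposition 13

*Part (a).* Let $X=(X_j)_{j\ge1}$ consist of independent uniform signs. Set $\varphi_j(X)=\sqrt{\mu_j}X_j$ and $f^\star(X)=bX_1$, with $b=\rho\sqrt{\mu_1}\le B/2$. Write $v_j=(A_{p,j})_{p\le P}$ and $W=\sum_{j\ge2}\mu_jv_jv_j^T$.

We first bound $\mathbb E\operatorname{tr}W^{-1}$. We have
$$\sum_{j\ge2}\min(1,\mu_j/\lambda)\ge\mathcal N(\lambda)-1\ge4P+2 .$$
So we can greedily form $2P+1$ disjoint finite blocks of indices $j\ge2$, each contributing an amount in $[1,2)$ to this sum. In each block the $\mu_j$ sum to at least $\lambda$. Draw an index $J_k$ from the $k$th block, with probabilities proportional to $\mu_j$. Then
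$$W\succeq\lambda\,\mathbb E_J\sum_kv_{J_k}v_{J_k}^T .$$
For fixed $J$, the sum is a $P\times P$ Wishart matrix with $2P+1$ degrees of freedom, and its inverse has mean $I/P$. The trace of the inverse is convex and decreasing, so $\mathbb E\operatorname{tr}W^{-1}\le1/\lambda$.

The squared distance in $L_2(\mathcal P_{\mathcal X})$ from $f^\star$ to $\mathcal G_P$ is
$$F^2=\min_{\beta\in\mathbb R^P}\big\{(\sqrt{\mu_1}\langle v_1,\beta\rangle-b)^2+\beta^TW\beta\big\}=\frac{b^2}{1+\mu_1v_1^TW^{-1}v_1}.$$
Since $v_1$ is independent of $W$, Jensen's inequality gives $\mathbb EF^2\ge b^2/(1+\mu_1/\lambda)\ge\lambda\rho^2/2$.

For $g\in\mathcal G_P$, the difference $g-f^\star$ is a Rademacher series of norm at least $F$. Its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, $(g-f^\star)^2\ge F^2/2$ with probability at least $1/12$. Also $|T_B(g)-f^\star|\ge\min(|g-f^\star|,B/2)$ and $F\le B/2$. Hence $\|T_B(g)-f^\star\|^2_{\mathcal P_{\mathcal X}}\ge F^2/24$, which proves (a).

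*Part (b).* Let $X$ be uniform on $\{1,\dots,k\}$, and let $\varphi(j)=\sqrt{k\mu}\,e_j$. Put $b^2=\min(\rho^2\mu,\ B^2k/(8N))$. For $\omega\in\{-1,1\}^k$, let $Y\in\{-B,B\}$ have conditional mean $b\omega_j$ given $X=j$. Then $\|\alpha^\star\|^2=b^2/\mu\le\rho^2$.

Let $\beta=b/B\le1/2$. Changing one coordinate of $\omega$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac Nk\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4N\beta^2}k\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any estimator therefore gets the sign at each point $j$ wrong with probability at least $1/4$. Each such error contributes at least $b^2/k$ to the excess risk. The average excess risk is thus at least $b^2/4$. ∎
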